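# A hybrid proximal extragradient cutting-plane method: Gaussian-width rates for monotone variational inequalities and a barrier method with one matrix per phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a hybrid proximal extragradient (HPE) step yields a deep cut, and that the number of such cuts can be bounded by a Gaussian width. For a monotone variational inequality over a compact convex set of Gaussian width $w$, weak gap $\bar\varepsilon$ is reached in $O(1+w\sqrt{\ell/\bar\varepsilon})$ evaluations of an $\ell$-Lipschitz map, or in $O(1+w(L/\bar\varepsilon)^{1/3})$ regularized Newton subproblems if the derivative is $L$-Lipschitz. Both constants are Euclidean. On a high-dimensional simplex, the first bound is optimal for deterministic methods up to a logarithmic factor. As an application, we give a barrier method for monotone linear complementarity problems in $n$ variables with a known bound on a solution. It halves the barrier parameter with $O(\sqrt{n\log 2n})$ linear systems that all have the same matrix. The bounds count accesses to the operator and exclude the cost of choosing the query points.

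**Key words.** hybrid proximal extragradient, monotone variational inequality, Gaussian width, cutting planes, interior-point methods, complexity

**AMS subject classifications.** 90C60, 90C33, 90C51, 47H05, 52A23

## 1. Introduction

In what follows, $\mathbf E$ is a Euclidean space of dimension $d$ with closed unit ball $B$, and $G$ is a standard Gaussian vector in $\mathbf E$. The *Gaussian width* of a nonempty compact set $K$ is $w(K):=\mathbb E\max_{u\in K}\langle G,u\rangle$. We study the variational inequality (VI)

$$0\in (F+N_X)(x), \tag{1.1}$$

where $F$ is monotone and $N_X$ is the normal cone operator of a closed convex set $X$. For compact $X$, the error of a point $x\in X$ is measured by the weak gap

$$\operatorname{gap}(x):=\max_{u\in X}\langle F(u),x-u\rangle .$$

Earlier dimension-free bounds are stated in terms of a diameter or an initial distance. If $F$ is $\ell$-Lipschitz and $X$ has diameter $D$, then $k$ extragradient iterations give gap $O(\ell D^2/k)$ [19]. Monteiro and Svaiter [15] derived such bounds within the hybrid proximal extragradient (HPE) framework of Solodov and Svaiter [23]. When $F'$ is $L$-Lipschitz, their Newton variant [16] has rate $O(LD^3/k^{3/2})$. Recent methods [5, 29, 30] raise this exponent to $5/2$, which is optimal in terms of the diameter. For bilinear games on simplices with bounded entries, $\tilde O(\bar\varepsilon^{-2/3})$ matrix-vector products suffice [6].

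Monteiro, Sicre, and Svaiter [14] combined HPE steps with a self-concordant barrier, so that each iteration solves a linear system rather than a linearized VI. As in other path-following methods, the matrix changes at every iteration. On $\mathbb R^n_+$, the classical cost of halving the barrier parameter is $O(\sqrt n)$ systems with as many matrices [8]. Partial updating [7] replaces the new factorizations by an amortized $O(n)$ rank-one corrections per halving. A recent method for linear programming [25] works from one explicit inverse per constant-factor reduction.

The combination in [14] suggests asking whether HPE steps in a *fixed* metric can halve the barrier parameter with about $\sqrt n$ solves. The usual HPE analysis gives only $O(n)$, because the solution may lie at distance of order $n$ in the local norm. However, the solution also lies in an $\ell_1$ ball of radius $O(n)$, and the Euclidean distance ignores this. We develop an HPE method that uses such information, with the following results.

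1. **VIs over compact convex sets** (Theorem 4.1). After $k$ iterations, the gap is $O(\ell\,w(X)^2/k^2)$ for Lipschitz $F$ and $O(L\,w(X)^3/k^3)$ for Lipschitz $F'$. On the unit simplex of $\mathbb R^n$, these rates are $O(\ell\log n/k^2)$ and $O(L\log^{3/2}n/k^3)$.
2. **Sharpness of the first rate** (Corollary 4.3 and Theorem 4.4). For deterministic methods, the exponent $2$ is optimal on high-dimensional simplices. For every origin-symmetric convex body, the best constant in a $1/k^2$ bound is $\ell\,w(X)^2$, up to a factor $O(\log^4(d+1))$.
3. **One matrix per halving** (Theorem 5.4). Given a bound on a solution, a monotone linear complementarity problem can be solved to accuracy $\bar\varepsilon$ in $O(\log(1/\bar\varepsilon))$ phases, apart from logarithms of $n$ and the initial data. Each phase solves $O(\sqrt{n\log 2n})$ systems with a single Newton matrix. The theorem also covers block-diagonal semidefinite cones, and continuous maps that are monotone on all of $\mathbf E$ and accessed through a resolvent.

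Relative to [6], the first result allows nonlinear maps but assumes more about the norm, since it uses the spectral norm rather than the largest entry. Relative to the residual bounds of [5, 29], it uses a weaker error criterion. In all our results, only accesses to $F$ are counted. Choosing a query point requires an approximate centroid of an explicit log-concave function, which may cost more than a dense factorization. We therefore claim no improvement in arithmetic complexity.

Several ingredients come from earlier work. Inexact proximal steps were viewed as separating hyperplanes in [24], and the separator of section 5 is that of projective splitting [3]. Cutting-plane methods for VIs and their accuracy certificates are studied in [11, 20]. Potentials related to ours appear in contextual search [9], sequential prediction [17], and nested convex body chasing [2]. The mean-width argument of [2] gives a count similar to Theorem 3.2, with an extra logarithmic factor. For convex minimization, the possible gain from a feasible set much smaller than the norm ball was raised in [4]. Our contribution is to show that the HPE error criterion supplies the depth that such counts need, and to derive the three results above.

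The presentation proceeds as follows. Section 2 collects background material. Section 3 states and analyzes the cutting-plane method. Section 4 treats VIs over compact sets, and section 5 develops the barrier method. The appendix proves a geometric lemma used in the lower bound.

### 1.1. Notation

We write $P_S$ for the projection onto a closed convex set $S$, and $S^\circ$ for the polar of $S$. A *convex body* is a compact convex set with nonempty interior. *Weights* are nonnegative numbers with sum one. All constants hidden in $O(\cdot)$ in sections 2–5 are absolute.

## 2. Technical background

This section has two subsections. The first recalls HPE steps, and the second states the three classical inequalities on which our method rests.

### 2.1. The $\varepsilon$-enlargement and HPE steps

For a monotone operator $T$, the inclusion $v\in T^\varepsilon(x)$ means that

$$\langle x-u,v-v'\rangle\ge-\varepsilon\qquad\forall u\in\mathbf E,\ \forall v'\in T(u).$$

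If $X$ is compact and $x\in X$, then $0\in(F+N_X)^\varepsilon(x)$ is equivalent to $\operatorname{gap}(x)\le\varepsilon$.

Let $\sigma\in[0,1]$. An *HPE step* for $T$ at $z$ is a quadruple $(\lambda,x,v,\varepsilon)$ with $\lambda>0$, $\varepsilon\ge0$, and

$$v\in T^\varepsilon(x),\qquad \|\lambda v+x-z\|^2+2\lambda\varepsilon\le\sigma^2\|x-z\|^2. \tag{2.1}$$

Following [14, 16], we call it a *large step* with constant $c>0$ if also $\lambda\|x-z\|\ge c$. The HPE method takes $z-\lambda v$ as its next base point. We keep (2.1) and change only the choice of base points.

### 2.2. Gaussian width and log-concave functions

Let $f\ge0$ have a finite positive integral. A point $z$ is *central* for $f$ if every closed half-space containing $z$ carries at least one third of $\int f$.

**Proposition 2.1.** *The following statements hold:*

(a) *If $f$ is log-concave with a finite positive integral, then its centroid is central.*

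(b) *For any $g_1,\dots,g_k\in\mathbf E$ and $t_1,\dots,t_k\ge0$,*

$$\Pr\{|\langle g_i,G\rangle|\le t_i\ \ \forall i\}\ge\prod_{i=1}^k\Pr\{|\langle g_i,G\rangle|\le t_i\}.$$

(c) *For every nonempty compact convex set $K$,*

$$(2\pi)^{-d/2}\int_{\mathbf E}\exp\left(-\tfrac12\operatorname{dist}(y,K)^2\right)dy\le\exp(w(K)).$$

*Proof.* Statement (a), with $1/e$ in place of $1/3$, is Grünbaum's inequality for log-concave functions [10]. Statement (b) is Šidák's inequality [22]. The left-hand side in (c) equals $\mathbb E\exp\max_{u\in K}(\langle G,u\rangle-\|u\|^2/2)$, so (c) is the McMullen–Vitale bound on the Wills functional [12, 28]. ∎

We also use the standard bound $w(K)\le R\sqrt{2\log p}$ for the convex hull $K$ of $p$ points in a ball of radius $R$.

## 3. The Gaussian cutting-plane method

The first subsection studies a method that combines affine functions, each small on a ball, into one that is small on a prescribed set. The second shows that HPE steps supply such functions.

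### 3.1. The method and its iteration-complexity

**Definition 3.1.** A *$(\rho,\bar\varepsilon)$-cut at $z$* is an affine function $\varphi$ with $\varphi\le\bar\varepsilon$ on $z+\rho B$, that is,

$$\varphi(z)+\rho\|\nabla\varphi\|\le\bar\varepsilon .$$

Suppose that such a cut can be obtained at every point. The Gaussian cutting-plane (GCP) method is as follows.

**(0)** Let nonempty compact convex sets $K,Q\subset\mathbf E$ and scalars $\rho,\bar\varepsilon>0$ be given. Set $k=1$ and
$$f_0(y):=\exp\left(-2\operatorname{dist}(y,K)^2/\rho^2\right).$$

**(1)** Choose a central point $z_k$ of $f_{k-1}$ and obtain a $(\rho,\bar\varepsilon)$-cut $\varphi_k$ at $z_k$.

**(2)** If $\max_{u\in Q}\min_{i\le k}\varphi_i(u)\le\bar\varepsilon$, stop and output weights $\theta_1,\dots,\theta_k$ such that
$$\sum_{i=1}^k\theta_i\varphi_i(u)\le\bar\varepsilon\qquad\forall u\in Q. \tag{3.1}$$

**(3)** Let $f_k$ equal $f_{k-1}$ on $\{y:\varphi_k(y)\ge\varphi_k(z_k)\}$ and zero elsewhere. Set $k\leftarrow k+1$ and go to step 1.

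**end**

Three comments are in order. First, the weights in step 2 exist by the minimax theorem. Second, each $f_k$ is log-concave, so choosing centroids gives a deterministic method. Central points can also be found with high probability by sampling [1, 10]. Third, the points $z_k$ need not belong to $Q$.

**Theorem 3.2.** *If $Q\subset K+rB$ for some $r\ge0$, then the GCP method is well defined. The number of iterations at which it does not stop is at most*

$$6\left(\frac{w(K)}{\rho}+\frac{r^2}{\rho^2}\right). \tag{3.2}$$

*Proof.* The statement is invariant under dilations of $\mathbf E$, so assume that $\rho=2$. Suppose that the method does not stop at iterations $1,\dots,k$, and let $g_i:=\nabla\varphi_i$. Then some $u\in Q$ satisfies

$$\varphi_i(u)>\bar\varepsilon\ge\varphi_i(z_i)+2\|g_i\|,\qquad i=1,\dots,k. \tag{3.3}$$

In particular, each $g_i$ is nonzero. Define the symmetric set

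$$S:=\{y:|\langle g_i,y\rangle|\le2\|g_i\|,\ i=1,\dots,k\}.$$

By (3.3), we have $f_k=f_0$ on $u+S$. Let $a:=u-P_K(u)$, so that $\|a\|\le r$ and $\operatorname{dist}(u+y,K)\le\|y+a\|$. A standard normal variable lies in $[-2,2]$ with probability greater than $0.95$. Hence the symmetry of $S$ and Proposition 2.1(b) give

$$\int f_k\ge\int_S e^{-\|y+a\|^2/2}\,dy=e^{-\|a\|^2/2}\int_S\cosh(\langle a,y\rangle)\,e^{-\|y\|^2/2}\,dy\ge(2\pi)^{d/2}e^{-r^2/2}(0.95)^k .$$

Thus $\int f_k>0$, and the next central point exists by Proposition 2.1(a).

On the other hand, step 3 discards an open half-space whose boundary contains a central point. Therefore $\int f_i\le\frac23\int f_{i-1}$, and Proposition 2.1(c) gives

$$\int f_k\le(2/3)^k(2\pi)^{d/2}e^{w(K)}.$$

The two estimates imply $k\log1.425\le w(K)+r^2/2$. Since $\log1.425>1/3$, this proves (3.2) for $\rho=2$. ∎

### 3.2. HPE steps as cuts

The next result is the link between the relative error criterion and the depth of a cut.

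**Lemma 3.3.** *Let $(\lambda,x,v,\varepsilon)$ be an HPE step at $z$, and define*

$$\varphi(u):=\langle v,x-u\rangle+\varepsilon. \tag{3.4}$$

*Then $\varphi$ is a $(\rho,\bar\varepsilon)$-cut at $z$ in each of the following cases:*

(a) $\rho^2\le2\lambda\bar\varepsilon$;

(b) *$\sigma<1$, the step is large with constant $c$, and $\rho^3\le2c\sqrt{1-\sigma^2}\,\bar\varepsilon$.*

*Proof.* Let $t:=\|x-z\|$. Expanding the square in (2.1) gives $2\lambda\varphi(z)\le-\lambda^2\|v\|^2-(1-\sigma^2)t^2$. Since $2\lambda\rho\|v\|-\lambda^2\|v\|^2\le\rho^2$, we obtain

$$\varphi(z)+\rho\|v\|\le\frac{\rho^2-(1-\sigma^2)t^2}{2\lambda}.$$

This proves (a). For (b), we may assume that the right-hand side is positive, so that $t<\rho/\sqrt{1-\sigma^2}$. As $1/\lambda\le t/c$, the right-hand side is at most $\rho^3/(2c\sqrt{1-\sigma^2})\le\bar\varepsilon$. ∎

**Proposition 3.4.** *Let $T$ be monotone with domain contained in $Q$. Suppose that the cuts of the GCP method come from HPE steps $(\lambda_i,x_i,v_i,\varepsilon_i)$ through (3.4). Then $\bar x:=\sum_i\theta_ix_i$ satisfies $0\in T^{\bar\varepsilon}(\bar x)$.*

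*Proof.* Let $v'\in T(u)$. The inclusion $v_i\in T^{\varepsilon_i}(x_i)$ gives $\langle v',x_i-u\rangle\le\varphi_i(u)$. Averaging and using (3.1), we get $\langle v',\bar x-u\rangle\le\bar\varepsilon$. ∎

When $K$ is a single point, these results recover the usual ergodic orders $1/k$ and $1/k^{3/2}$ of the HPE and large-step HPE methods. The improvements below come from taking $K$ larger.

## 4. Variational inequalities over compact sets

Throughout this section, $X$ is nonempty, compact, and convex, and $F:X\to\mathbf E$ is monotone. The first subsection gives upper bounds, and the second gives lower bounds for Lipschitz maps.

### 4.1. Iteration-complexity bounds

**Theorem 4.1.** *Let $\bar\varepsilon>0$. The GCP method with $K=Q=X$ finds $\bar x\in X$ with $\operatorname{gap}(\bar x)\le\bar\varepsilon$ within the following numbers of iterations.*

(a) *If $F$ is $\ell$-Lipschitz on $X$ with $\ell>0$, it needs at most*

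$$1+w(X)\sqrt{18\,\ell/\bar\varepsilon}$$

*iterations. Each uses two values of $F$ and two projections onto $X$.*

(b) *If $F$ is differentiable and $F'$ is $L$-Lipschitz on $X$ with $L>0$, it needs at most*

$$1+5\,w(X)\,(L/\bar\varepsilon)^{1/3}$$

*iterations. Each uses two values of $F$, one value of $F'$, one projection, and one regularized linearized VI.*

*Proof.* We construct an HPE step for $T=F+N_X$ at an arbitrary point $z$. Let $y:=P_X(z)$, and note that $\|x-y\|\le\|x-z\|$ for every $x\in X$.

(a) Use the forward-backward-forward step [26]

$$\lambda:=1/\ell,\qquad x:=P_X(z-\lambda F(y)),\qquad v:=F(x)-F(y)+(z-x)/\lambda .$$

Then $v\in T(x)$ and $\|\lambda v+x-z\|=\lambda\|F(x)-F(y)\|\le\|x-z\|$. Hence (2.1) holds with $\varepsilon=0$ and $\sigma=1$, and Lemma 3.3(a) applies with $\rho=\sqrt{2\bar\varepsilon/\ell}$.

(b) Let $F_y(x):=F(y)+F'(y)(x-y)$, and let $x$ solve

$$0\in F_y(x)+L\|x-z\|(x-z)+N_X(x).$$

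A solution exists because the map is continuous and $X$ is compact and convex. If $x=z$, then $y=z$ solves (1.1), and we stop. Otherwise set

$$\lambda:=\frac1{L\|x-z\|},\qquad v:=F(x)-F_y(x)+\frac{z-x}{\lambda}\in T(x).$$

Then $\|\lambda v+x-z\|\le\lambda L\|x-y\|^2/2\le\|x-z\|/2$. This is a large step with $\varepsilon=0$, $\sigma=1/2$, and $c=1/L$. Lemma 3.3(b) therefore applies with $\rho^3=\sqrt3\,\bar\varepsilon/L$.

Both claims now follow from Theorem 3.2 with $r=0$, Proposition 3.4, and the inequality $6\cdot3^{-1/6}<5$. ∎

### 4.2. Lower bounds

Consider deterministic methods that know $X$, evaluate $F$ at most $k$ times, and return a point of $X$. Let $\mathcal E_k(X)$ be the infimum over these methods of the worst-case gap over monotone $1$-Lipschitz maps. Theorem 4.1(a) gives

$$\mathcal E_k(X)\le\frac{18\,w(X)^2}{\lfloor k/2\rfloor^2}\le\frac{162\,w(X)^2}{k^2},\qquad k\ge2. \tag{4.1}$$

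For $1\le j\le d$, let $\beta_j(X)$ be the supremum of those $\beta$ for which $P_V(X)$ contains a ball of $V$ of radius $\beta$, for some $j$-dimensional subspace $V$. Part (a) below adapts the classical construction for linear equations [18].

**Proposition 4.2.** *The following statements hold:*

(a) *If $2k+3\le j\le d$, then $\mathcal E_k(X)\ge\beta_j(X)^2/(2k+4)$.*

(b) $\mathcal E_2(X)\ge\beta_1(X)^2/256$.

*Proof.* (a) After a translation, suppose that $P_V(X)\supset\beta(B\cap V)$ with $\dim V=j$. Let $p:=k+2$ and $\alpha:=\beta/\sqrt p$. For orthonormal vectors $q_1,\dots,q_p\in V$, define

$$F(x):=\frac12\sum_{i=1}^{p-1}\big(\langle q_i,x\rangle q_{i+1}-\langle q_{i+1},x\rangle q_i\big)-\frac\alpha2q_1 .$$

The linear part is skew-symmetric with norm at most one, so $F$ is monotone and $1$-Lipschitz.

Let $y_1,\dots,y_k$ be the queries of a method and $y_{k+1}$ its output. Fix $q_1$ in advance. Once $y_t$ is known, choose $q_{t+1}\in V$ orthogonal to $q_1,\dots,q_t,y_1,\dots,y_t$. This is possible because $2t<j$. Then $y_t\perp q_i$ for all $i>t$. Hence $F(y_t)$ depends only on $q_1,\dots,q_{t+1}$, and the answers are consistent with the final map.

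Take $u\in X$ with $P_V(u)=\alpha\sum_{i=1}^p(-1)^{i+1}q_i$. The coefficients of $q_1,\dots,q_{p-1}$ in $F(u)$ cancel, leaving $F(u)=(-1)^p(\alpha/2)q_p$. Since $y_{k+1}\perp q_p$,

$$\operatorname{gap}(y_{k+1})\ge\langle F(u),y_{k+1}-u\rangle=\frac{\alpha^2}2=\frac{\beta^2}{2k+4}.$$

(b) Let $q$ be a unit vector such that $J:=\{\langle q,x\rangle:x\in X\}$ has length $2\beta>0$, and let $\alpha:=\beta/16$. For each of the two queries and for the output $y$, replace $J$ by one of its halves whose interior misses $\langle q,y\rangle$. Answer a query with $-\alpha q$ or $\alpha q$ according as $\langle q,y\rangle$ lies to the left or to the right of that interior.

The midpoint $t$ of the final interval is at distance at least $2\alpha$ from all three numbers $\langle q,y\rangle$. The answers therefore agree with the monotone $1$-Lipschitz map

$$F(x)=\max\{-\alpha,\min\{\alpha,\langle q,x\rangle-t\}\}\,q .$$

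Choose $u\in X$ with $\langle q,u\rangle=t\pm\alpha$, on the same side of $t$ as the output. This shows that the gap is at least $\alpha^2$. ∎

**Corollary 4.3.** *There are absolute constants $c,C>0$ such that the following hold for $k\ge2$:*

(a) *If $X$ is the unit simplex of $\mathbb R^n$ and $n\ge4k+6$, then*
$$c\,k^{-2}\le\mathcal E_k(X)\le C\,k^{-2}\log n .$$

(b) *If $X$ is the unit $\ell_p$ ball of $\mathbb R^n$, with $1\le p\le2$ and $n\ge2k+3$, then*
$$c\,k^{-2/p}\le\mathcal E_k(X)\le C\,k^{-2/p}(\log n)^{2/p-1}.$$

*Proof.* Let $j:=2k+3$. Projecting the simplex onto the span of $e_{2i-1}-e_{2i}$, $i\le j$, shows that $\beta_j\ge(2j)^{-1/2}$. Projecting the $\ell_p$ ball onto $j$ coordinates shows that $\beta_j\ge j^{1/2-1/p}$. The lower bounds follow from Proposition 4.2(a), and the upper bound in (a) follows from (4.1).

For the upper bound in (b), split a vector into its entries of magnitude greater than $t$ and the remaining ones. This gives $X\subset K+t^{1-p/2}B$, where $K$ is the $\ell_1$ ball of radius $t^{1-p}$. Let $\Lambda:=\sqrt{2\log2n}$ and $t:=\rho\Lambda$. Then (3.2) is at most $12\Lambda^{2-p}\rho^{-p}$. It remains to use the cuts of Theorem 4.1(a), for which $\rho^2=2\bar\varepsilon$. ∎

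The Gaussian width is also the right quantity beyond these examples.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that every origin-symmetric convex body $X\subset\mathbf E$ satisfies*

$$\frac{c\,w(X)^2}{\log^4(d+1)}\le\sup_{k\ge2}k^2\,\mathcal E_k(X)\le162\,w(X)^2 .$$

*Proof.* The upper bound is (4.1). By Lemma A.1, it suffices to bound the supremum from below by a constant multiple of $j\beta_j(X)^2$ for every $j$. If $j\ge7$, let $k:=\lfloor(j-3)/2\rfloor\ge2$. Then $2k+3\le j\le2k+4\le4k$, and Proposition 4.2(a) gives $k^2\mathcal E_k\ge j\beta_j^2/16$. If $j\le6$, then Proposition 4.2(b) and $\beta_j\le\beta_1$ give $4\mathcal E_2\ge j\beta_j^2/384$. ∎

## 5. A barrier method with one matrix per phase

This section has three subsections. The first defines a wide neighborhood of a perturbed central path. The second uses the GCP method to halve the barrier parameter within this neighborhood. The third supplies a starting point and the overall bound.

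Here $\mathbf E$ is a space of symmetric block-diagonal matrices of order $n$, with blocks of order at most $m$ and the trace inner product. We write $I$ for the identity matrix, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_\infty$ for the spectral norm. We assume the following.

**(C.1)** $X$ is the cone of positive semidefinite matrices in $\mathbf E$, with the $n$-self-concordant barrier $h(x)=-\log\det x$.

**(C.2)** $F:\mathbf E\to\mathbf E$ is continuous and monotone.

**(C.3)** Problem (1.1) has a solution $x^*$, and a number $R>0$ with $\operatorname{tr}x^*\le nR$ is known.

Thus $x^*\succeq0$, $s^*:=F(x^*)\succeq0$, and $\langle x^*,s^*\rangle=0$. For $m=1$, we have $X=\mathbb R^n_+$. If moreover $F$ is affine, then (1.1) is the monotone linear complementarity problem, which includes linear and convex quadratic programming.

### 5.1. A wide neighborhood

For $\nu\ge0$, a *$\nu$-average* is a triple

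$$(x,s,\gamma)=\sum_i\theta_i\,\big(y_i,\ F(y_i)+\nu I,\ \langle y_i,F(y_i)+\nu I\rangle\big)$$

formed from finitely many points $y_i\in\mathbf E$ and weights $\theta_i$. For example, $(x^*,s^*,0)$ is a $0$-average. For $\tau>0$, we say that a $\nu$-average is *$(\tau,\nu)$-centered* if

$$x\succ0,\qquad s\succeq\tau x^{-1},\qquad\gamma\le3n\tau. \tag{5.1}$$

**Lemma 5.1.** *Let $(x,s,\gamma)$ be a $\nu$-average. Then the following statements hold:*

(a) *Every $\nu'$-average $(x',s',\gamma')$ satisfies*

$$\langle x,s'\rangle+\langle x',s\rangle\le\gamma+\gamma'+(\nu-\nu')\operatorname{tr}(x'-x). \tag{5.2}$$

*In particular, $\langle x,s\rangle\le\gamma$.*

(b) *If $x,s\succeq0$, then $-\nu I\in(F+N_X)^\gamma(x)$.*

(c) *If $F$ is affine, then $s=F(x)+\nu I$.*

*Proof.* For (a), average the inequalities $\langle y_i-y_j',F(y_i)-F(y_j')\rangle\ge0$ with weights $\theta_i\theta_j'$.

For (b), let $u\in X$, $q\in N_X(u)$, and $b:=F(u)+\nu I$. Applying (5.2) to the $\nu$-average $(u,b,\langle u,b\rangle)$ gives $\langle u-x,b\rangle\ge\langle u,s\rangle-\gamma\ge-\gamma$. Since $\langle u-x,q\rangle\ge0$, we conclude that $\langle x-u,-\nu I-F(u)-q\rangle\ge-\gamma$.

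Statement (c) is immediate. ∎

### 5.2. The halving procedure

The procedure takes a $(\tau,\nu)$-centered triple $(x,s,\gamma)$ as input.

**(0)** Let $W:=x^{1/2}$, and define the continuous monotone map
$$\widehat F(a):=\tau^{-1}W\left[F(WaW)+\tfrac\nu2I\right]W .$$

**(1)** Run the GCP method in $\mathbf E\times\mathbf E$ with
$$K=Q=\{(u^x,u^s):\|u^x\|_1\le46n,\ \|u^s\|_1\le46n\},\qquad\rho=\frac{\sqrt n}2,\qquad\bar\varepsilon=\frac n2 .$$
The cut at $z=(z^x,z^s)$ is constructed in steps 1.a–1.c.

**(1.a)** Find $a$ and $b=\widehat F(a)$ such that
$$\|a+b-z^x-z^s\|\le\tfrac12\|a-z^x\|. \tag{5.3}$$

**(1.b)** With $c:=z^x-z^s$, set
$$p:=\tfrac12\left[c+(c^2+2I)^{1/2}\right],\qquad\xi:=p+\tfrac1{14}I,\qquad\zeta:=\tfrac12p^{-1}+\tfrac1{14}I .$$

**(1.c)** Return the function
$$\varphi(u):=\langle a-u^x,b-u^s\rangle-\langle\xi-u^x,\zeta-u^s\rangle .$$

**(2)** Let bars denote averages with the output weights $\theta_i$, and let $g:=\sum_i\theta_i\langle a_i,b_i\rangle$. Output
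$$(x^+,s^+,\gamma^+):=\left(W\bar aW,\ \tau W^{-1}\bar b\,W^{-1},\ \tau g\right).$$

**end**

Only step 1.a involves $F$. By Minty's theorem, the equation $a+\widehat F(a)=z^x+z^s$ has a solution, and that solution satisfies (5.3). In the variable $y=WaW$, this equation reads

$$F(y)+\tau\nabla^2h(x)\,y=\tau W^{-1}(z^x+z^s)W^{-1}-\tfrac\nu2I. \tag{5.4}$$

The operator on the left stays the same throughout the procedure. For affine $F$, equation (5.4) is a linear system whose matrix $F'+\tau\nabla^2h(x)$ is the primal barrier Newton matrix at $x$. Condition (5.3) permits an inexact solution.

**Lemma 5.2.** *The function in step 1.c is a $(\sqrt n/2,\,n/2)$-cut at $z$. Step 1.a is executed $O\big(\sqrt{n(m+\log n)}\big)$ times.*

*Proof.* The quadratic terms in $\varphi$ cancel, so that

$$\varphi(u)=\langle a,b\rangle-\langle\xi,\zeta\rangle+\langle u^x,\zeta-b\rangle+\langle u^s,\xi-a\rangle. \tag{5.5}$$

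We have $p\succ0$ and $p-\frac12p^{-1}=c$. Hence $\xi-z^x=\zeta-z^s=:q$. Let $a':=a-z^x$ and $b':=b-z^s$. Squaring (5.3) gives $\langle a',b'\rangle\le-\frac14(\|a'\|^2+\|b'\|^2)$. Since $\nabla\varphi=(q-b',q-a')$,

$$\varphi(z)=\langle a',b'\rangle-\|q\|^2\le-\tfrac14\left(\|a'\|^2+\|b'\|^2\right)-\|q\|^2\le-\tfrac18\|\nabla\varphi\|^2 .$$

It follows that $\varphi(z)+\rho\|\nabla\varphi\|\le2\rho^2=n/2$.

Next, $w(K)=92n\,\mathbb E\|G\|_\infty$. Each block of $G$ is distributed as $(Z+Z^T)/2$, where $Z$ has independent standard normal entries. The spectral norm of $Z$ has mean at most $2\sqrt m$, and it is sub-Gaussian about its mean with variance proxy one (see, e.g., [27]). There are at most $n$ blocks, so

$$\mathbb E\|G\|_\infty\le2\sqrt m+\sqrt{2\log n}.$$

The count now follows from Theorem 3.2 with $r=0$. ∎

The next result shows that the output returns to the same neighborhood, so no separate centering steps are needed.

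**Proposition 5.3.** *If $(x,s,\gamma)$ is $(\tau,\nu)$-centered and $\nu\operatorname{tr}x^*\le2n\tau$, then $(x^+,s^+,\gamma^+)$ is $(\tau/2,\nu/2)$-centered.*

*Proof.* The output is the $(\nu/2)$-average formed from the points $Wa_iW$. It remains to verify (5.1). Define

$$\Delta:=\|\bar\xi-\bar a\|_\infty+\|\bar\zeta-\bar b\|_\infty,\qquad\Theta:=\operatorname{tr}(\bar\xi+\bar\zeta).$$

Since $\bar\xi,\bar\zeta\succ0$, we have $\Theta\ge0$ and $\bar a,\bar b\succeq-\Delta I$. Step 1.b gives

$$\langle\xi,\zeta\rangle=\frac n2+\frac{\operatorname{tr}(\xi+\zeta)}{14}-\frac n{196}.$$

Average (5.5), maximize over $Q$, and use (3.1). This yields

$$g+46n\Delta\le n+\Theta/14. \tag{5.6}$$

We next bound $\Theta$. Introduce the scaled matrices

$$\hat s:=\tau^{-1}WsW,\qquad\hat x^*:=W^{-1}x^*W^{-1},\qquad\hat s^*:=\tau^{-1}Ws^*W .$$

By (5.1) and Lemma 5.1(a), we have $\hat s\succeq I$ and $\operatorname{tr}\hat s=\langle x,s\rangle/\tau\le3n$. We apply (5.2) three times, dividing by $\tau$ each time.

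First, comparing the input with $(x^*,s^*,0)$ gives

$$\operatorname{tr}(\hat x^*+\hat s^*)\le\langle\hat x^*,\hat s\rangle+\operatorname{tr}\hat s^*\le3n+\frac\nu\tau\operatorname{tr}(x^*-x)\le5n .$$

Second, comparing the output with $(x^*,s^*,0)$ gives

$$\frac\nu{2\tau}\operatorname{tr}x^+\le g+\frac\nu{2\tau}\operatorname{tr}x^*-\langle\bar a,\hat s^*\rangle-\langle\hat x^*,\bar b\rangle\le g+n+5n\Delta .$$

Third, comparing the input with the output gives

$$\operatorname{tr}\bar b+\langle\bar a,\hat s\rangle\le3n+g+\frac\nu{2\tau}\operatorname{tr}(x^+-x)\le4n+2g+5n\Delta .$$

Moreover, $\langle\bar a,\hat s\rangle=\operatorname{tr}\bar a+\langle\bar a,\hat s-I\rangle\ge\operatorname{tr}\bar a-2n\Delta$, and $\Theta\le\operatorname{tr}(\bar a+\bar b)+n\Delta$. Therefore

$$0\le\Theta\le4n+2g+8n\Delta. \tag{5.7}$$

Substituting (5.7) into (5.6) and simplifying, we obtain

$$g+53n\Delta\le3n/2. \tag{5.8}$$

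In particular, $\gamma^+=\tau g\le3n(\tau/2)$. Relation (5.7) also gives $g\ge-2n-4n\Delta$. Together with (5.8), this implies $49\Delta\le7/2$, that is, $\Delta\le1/14$.

The shift in step 1.b thus absorbs the error $\Delta$. Since matrix inversion is convex and order-reversing on positive definite matrices,

$$\bar a\succeq\bar p\succ0,\qquad\bar b\succeq\tfrac12\sum_i\theta_ip_i^{-1}\succeq\tfrac12\bar p^{-1}\succeq\tfrac12\bar a^{-1}.$$

Undoing the scaling gives $x^+\succ0$ and $s^+\succeq(\tau/2)(x^+)^{-1}$. ∎

### 5.3. Initialization and overall complexity

Choose $\nu_0>0$ with $\nu_0\ge2\|F(RI)\|_\infty$, and set

$$x_0:=RI,\qquad s_0:=F(x_0)+\nu_0I,\qquad\gamma_0:=\langle x_0,s_0\rangle,\qquad\tau_0:=R\nu_0/2 .$$

The barrier method applies the halving procedure repeatedly, starting from this triple. Each application is called a *phase*.

**Theorem 5.4.** *Assume (C.1)–(C.3), and let $\bar\delta,\bar\varepsilon>0$. After*

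$$J:=\left\lceil\log_2\max\left\{1,\ \frac{\sqrt n\,\nu_0}{\bar\delta},\ \frac{3nR\nu_0}{2\bar\varepsilon}\right\}\right\rceil$$

*phases, the iterate $x\succ0$ and the matrix $v:=-2^{-J}\nu_0I$ satisfy*

$$v\in(F+N_X)^{\bar\varepsilon}(x),\qquad\|v\|\le\bar\delta .$$

*Each phase solves $O\big(\sqrt{n(m+\log n)}\big)$ equations (5.4), to the accuracy (5.3), and these equations differ only in their right-hand sides.*

*If $F$ is affine, then the whole run uses at most $J$ distinct Newton matrices, and the output also satisfies*

$$F(x)-v\succ0,\qquad\langle x,F(x)-v\rangle\le\bar\varepsilon .$$

*Proof.* We have $\frac12\nu_0I\preceq s_0\preceq\frac32\nu_0I$ and $\tau_0x_0^{-1}=\frac12\nu_0I$. Hence the initial triple is $(\tau_0,\nu_0)$-centered. By (C.3), we also have $\nu_0\operatorname{tr}x^*\le2n\tau_0$, and this inequality persists when both parameters are halved.

By Proposition 5.3, the triple obtained after $J$ phases is $(2^{-J}\tau_0,2^{-J}\nu_0)$-centered. The choice of $J$ gives $\gamma\le\bar\varepsilon$ and $\|v\|\le\bar\delta$. The conclusions now follow from Lemmas 5.1 and 5.2. ∎

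Two remarks conclude the section. First, suppose that $F$ is affine and that a point $x\succ0$ is available with $F(x)\succeq\tau x^{-1}$ and $\langle x,F(x)\rangle\le3n\tau$. Then Proposition 5.3 applies with $\nu=0$. The bound $R$ is not needed, and the output of every phase is strictly feasible.

Second, for a monotone linear complementarity problem, the method uses $J$ factorizations of Newton matrices and $O(J\sqrt{n\log2n})$ solves. Compared with short-step path following, it needs a factor of order $\sqrt n$ fewer Newton matrices and only a factor $O(\sqrt{\log2n})$ more solves.

## Appendix A. A technical lemma

The proof below follows the dimension-halving argument of Milman and Pisier [13]. It uses two classical facts about an origin-symmetric convex body $Y$ in a Euclidean space of dimension $p$. Both can be found in [21, Chapters 2, 3, and 5], and $C_1,C_2$ are absolute constants.

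- **(F.1)** There is a self-adjoint positive definite operator $A$ such that $w(AY)\,w(A^{-1}Y^\circ)\le C_1\,p\log(p+1)$.
- **(F.2)** There is a subspace $V$ with $\dim V\ge p/2$ such that $Y\cap V\subset C_2\,w(Y)\,p^{-1/2}B$.

**Lemma A.1.** *There is an absolute constant $C$ such that every origin-symmetric convex body $X\subset\mathbf E$ satisfies*

$$w(X)\le C\log^2(d+1)\,\beta(X),\qquad\text{where}\quad\beta(X):=\max_{1\le j\le d}\sqrt j\,\beta_j(X).$$

*Proof.* If $d=1$, then $w(X)\le\beta_1(X)$. Let $d\ge2$, and take $A$ from (F.1) with $Y=X$. Split $\mathbf E$ into orthogonal $A$-invariant subspaces $E_1$ and $E_2$, with $\dim E_1=p:=\lfloor d/2\rfloor$. Choose them so that, for some $t>0$, the eigenvalues of $A$ are at most $t$ on $E_1$ and at least $t$ on $E_2$.

By Jensen's inequality, the mean of a convex function of a centered Gaussian vector is nondecreasing in the covariance. With $Y_1:=X^\circ\cap E_1$, this gives

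$$w(P_{E_2}X)\le t^{-1}w(AX),\qquad w(Y_1)\le w(P_{E_1}X^\circ)\le t\,w(A^{-1}X^\circ).$$

Consequently,

$$w(P_{E_2}X)\,w(Y_1)\le C_1\,d\log(d+1). \tag{A.1}$$

Apply (F.2) to $Y_1$ to obtain a subspace $V\subset E_1$. The polar of $X^\circ\cap V$ within $V$ is $P_VX$. Hence $P_VX$ contains a ball of radius $\sqrt p/(C_2w(Y_1))$. Since $\dim V\ge p/2$ and $p\ge d/3$, it follows that $\beta(X)\ge d/(5C_2w(Y_1))$. Combining this with (A.1), we obtain

$$w(X)\le w(P_{E_1}X)+w(P_{E_2}X)\le w(P_{E_1}X)+5C_1C_2\log(d+1)\,\beta(X).$$

The set $P_{E_1}X$ is a symmetric convex body in a space of dimension at most $d/2$, and $\beta(P_{E_1}X)\le\beta(X)$. Repeating the argument at most $\log_2d$ times reaches dimension one and proves the lemma. ∎

## References

[1] D. Bertsimas and S. Vempala, *Solving convex programs by random walks*, J. ACM, 51 (2004), pp. 540–556.

[2] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, *Chasing nested convex bodies nearly optimally*, in Proc. ACM-SIAM SODA, 2020.

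[3] J. Eckstein and B. F. Svaiter, *A family of projective splitting methods for the sum of two maximal monotone operators*, Math. Program., 111 (2008), pp. 173–199.

[4] C. Guzmán, *Open problem: The oracle complexity of smooth convex optimization in nonstandard settings*, in Proc. COLT, 2015.

[5] R. Jiang and T. Yoon, *Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212, 2026.

[6] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, preprint, 2026.

[7] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[8] M. Kojima, S. Mizuno, and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Program., 44 (1989), pp. 1–26.

[9] A. Liu, R. Paes Leme, and J. Schneider, *Optimal contextual pricing and extensions*, in Proc. ACM-SIAM SODA, 2021.

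[10] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

[11] T. L. Magnanti and G. Perakis, *A unifying geometric solution framework and complexity analysis for variational inequalities*, Math. Program., 71 (1995), pp. 327–351.

[12] P. McMullen, *Inequalities between intrinsic volumes*, Monatsh. Math., 111 (1991), pp. 47–53.

[13] V. D. Milman and G. Pisier, *Gaussian processes and mixed volumes*, Ann. Probab., 15 (1987), pp. 292–304.

[14] R. D. C. Monteiro, M. R. Sicre, and B. F. Svaiter, *A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities*, SIAM J. Optim., 25 (2015), pp. 1965–1996.

[15] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim., 20 (2010), pp. 2755–2787.

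[16] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim., 22 (2012), pp. 914–935.

[17] J. Mourtada, *Universal coding, intrinsic volumes, and metric complexity*, preprint, 2023.

[18] A. Nemirovski, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[19] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., 15 (2004), pp. 229–251.

[20] A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010), pp. 52–78.

[21] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

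[22] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc., 62 (1967), pp. 626–633.

[23] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[24] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., 6 (1999), pp. 59–70.

[25] *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.

[26] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000), pp. 431–446.

[27] R. van Handel, *Probability in High Dimension*, lecture notes, Princeton University, 2016.

[28] R. A. Vitale, *The Wills functional and Gaussian processes*, Ann. Probab., 24 (1996), pp. 2172–2178.

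[29] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, *Matching higher-order oracle complexity for smooth monotone variational inequalities*, arXiv:2609.13462, 2026.

[30] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang, *Optimal high-order methods for solving monotone variational inequalities*, arXiv:2609.23557, 2026.
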